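# Dueling at a Random Radius: A Short Proof of Near-Optimal Regret under Adversarial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Dueling in the Dark* asserts that a mirror descent method, *Double-Scrible*, has regret $O(d\sqrt{\nu T\log T}/H)$ for adversarial linear utilities observed through one logistic comparison per round. Here $\nu$ and $H$ are parameters of a self-concordant barrier. That statement is false, so we cannot prove it at full strength. We show that *Double-Scrible* can have linear regret, and that every algorithm has worst-case regret $\Omega(d\sqrt T\log T)$. The headline claim of $\tilde O(d\sqrt{\nu T})$ regret does hold once the comparison radius is drawn at random from an explicit distribution. We prove this from the definitions, using one interpolation identity and one telescoping sum, with no eigenvalue assumption. The same identity gives a nonconstructive $O(d\sqrt T\log T)$ bound, which determines the minimax rate.

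## 1 Introduction

Learning from human feedback often proceeds by showing a person two alternatives and recording the winner. A standard model takes the winning probability to be a sigmoid of the difference in utilities. The paper *Dueling in the Dark* (Anonymous; henceforth DD) studies this model when the utilities are linear and change adversarially. Its algorithm is a two-point version of *Scrible* (Abernethy et al., 2008).

**Limitations of the Existing Analysis.** DD's Lem. 11 treats the mean of the gradient estimate as a scalar multiple of the utility vector. The multiplier actually varies with the direction and with the round. DD's Eq. (3) then replaces it by a lower bound, which is invalid in rounds where the learner beats the comparator. The problem is substantive: a weighted sum of utilities and the unweighted sum can have opposite signs.

**Earlier Work.** Gajane et al. (2015) obtain $\sqrt T$ regret for finitely many arms with adversarial utilities and a linear link. Kumagai (2017) uses barrier mirror descent for comparisons of a fixed function. The closest result for our model is that of Lu et al. (2026). They account for the bias of a fixed comparison radius and obtain $\tilde O(T^{2/3})$ regret for smooth convex losses, including linear ones. Their $\tilde O(\sqrt T)$ bound requires strong convexity. Chayti et al. (2026) remove the bias by repeating comparisons, which is unavailable when the utility changes every round. We know of no earlier valid $\tilde O(\sqrt T)$ proof for DD's problem.

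### 1.1 Contributions

**Key Contribution.** We randomize the radius in *Double-Scrible* and prove regret $O(d\sqrt{\nu T}\log^{3/2}T)$ (Thm. 1). The whole proof, including the facts about barriers, is in App. A. It dispenses with DD's eigenvalue assumption, contracted decision set, be-the-leader lemma and bound on the movement of the iterates.

The mirror descent scheme is due to Abernethy et al. (2008), and the symmetric pair is taken from DD. Cancelling Taylor terms with a random radius goes back to Polyak & Tsybakov (1990); see also Bach & Perchet (2016). Our distribution is a form of the interpolation formula of Riesz (1914). Our observation is that, for the logistic link, this formula makes the bias exponentially small in a parameter $n$ while enlarging the estimate only by a factor $n$.

**Additional Contributions.** The remaining results explain why DD's statement must change. Thm. 1 uses none of them.

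1. The original algorithm can have linear regret (Thm. 2). Saha et al. (2021) use a related sign reversal for sign feedback.
2. No algorithm attains the stated bound (Thm. 3). The proof combines moment matching, in the tradition of Lepski et al. (1999), with the method of Assouad (1983).
3. The lower bound is attained (Thm. 4). The proof uses the information ratio (Russo & Van Roy, 2016) with minimax duality, as in Bubeck et al. (2015). Quantizing the optimal arm at several scales follows Dong & Van Roy (2018) and Gouverneur et al. (2024).

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d$ for its unit ball, and $[d]=\{1,\dots,d\}$. Logarithms are natural, $T\ge2$, and constants in $O(\cdot)$ are absolute.

### 2.1 Problem: Adversarial Logistic Dueling Bandits (`Logit-DB`)

The decision set $\mathcal D\subseteq\mathcal B_d$ is compact and convex with nonempty interior. An arbitrary sequence $\theta_1,\dots,\theta_T\in\mathcal B_d$ is fixed in advance. These are the normalizations in DD's proof.

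In round $t$ the learner picks $x_t,y_t\in\mathcal D$. It observes $r_t=1$ with probability $(1+e^{-\theta_t^\top(x_t-y_t)})^{-1}$, and $r_t=-1$ otherwise. If we write $x_t=w_t+u_t$ and $y_t=w_t-u_t$, then $r_t$ has conditional mean $\tanh(\theta_t^\top u_t)$.

**Objective: Regret Minimization.** Let $x^*$ maximize $\sum_t\theta_t^\top x$ over $\mathcal D$. The quantity in DD's main theorem is
$$\mathrm{Reg}_T=\sum_{t=1}^T\theta_t^\top\Big(x^*-\frac{x_t+y_t}2\Big)=\sum_{t=1}^T\theta_t^\top(x^*-w_t).$$

**Barriers.** For $\nu\ge1$, a $\nu$-self-concordant barrier is a $C^3$ function $\psi$ on $\mathrm{int}(\mathcal D)$ that has positive definite Hessian, tends to infinity at the boundary, and whose restriction $f$ to any line satisfies
$$|f'''|\le2(f'')^{3/2},\qquad (f')^2\le\nu f''.$$
Put $\|h\|_w=(h^\top\nabla^2\psi(w)h)^{1/2}$, and let $\|\cdot\|_w^*$ be the dual norm.

DD's Thm. 1, read in expectation as in its proof, asserts that if $\nabla^2\psi\succeq H^2I$, then *Double-Scrible* satisfies
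$$\mathbb E\,\mathrm{Reg}_T=O\big(d\sqrt{\nu T\log T}/H\big).\tag{$*$}$$

## 3 Dueling Case: Algorithm for the `Logit-DB` Problem

**Algorithm description.** The algorithm follows the regularized leader and compares two opposite points along a random eigenvector of the Hessian. Their displacement is scaled by a random number $S\in[-1,1]$. For odd $n=2m-1$, the law $\mu_n$ of $S$ has atoms and weights
$$s_j=(-1)^{j-1}\sin\frac{(2j-1)\pi}{2n},\qquad \mu_n(s_j)=\frac1{ns_j}\prod_{k\in[m]\setminus\{j\}}\frac{s_k^2}{s_k^2-s_j^2},\qquad j\in[m].$$
For example, $\mu_3$ gives mass $8/9$ to $1/2$ and mass $1/9$ to $-1$. Then $\mathbb ES=1/3$ and $\mathbb ES^3=0$, so the cubic term of $\tanh$ cancels.

For $0<\rho\le1$, let $N(\rho)$ be the least odd $n\ge3$ with $2n(2\rho/3)^n\le1/T$. Since $2n(2\rho/3)^n\le7(3\rho/4)^n$,
$$N(\rho)=O\Big(1+\frac{\log T}{\log(2/\rho)}\Big).\tag{1}$$
The pseudocode is Alg. 1 in App. A.1. As in *Double-Scrible*, each round takes one convex optimization and one eigendecomposition.

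**Theorem 1 (Regret Analysis of Alg. 1).** *Let $\psi$ be any $\nu$-self-concordant barrier for $\mathcal D$. Let $H\ge1$ satisfy $\nabla^2\psi\succeq H^2I$; the value $H=1$ always qualifies. With $n=N(1/H)$ and $\eta=\frac1{dn}\sqrt{\nu\log T/T}$, Alg. 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le2dn\sqrt{\nu T\log T}+4=O\big(d\sqrt{\nu T}\log^{3/2}T\big).$$

The next two results show that neither the original algorithm nor the original rate can be kept. They are proved in App. B.

**Theorem 2 (Failure of a Fixed Radius).** *Let $\mathcal D=[-1,1]$ and $\psi(w)=-\log(1-w^2)$. Run DD's Algorithm 1 with a constant radius parameter $\gamma\in(0,1]$, contraction $\delta=1/T$, and step size $\eta=o(1/\log T)$. There is $c_\gamma>0$ such that, for all large $T$, some sequence of utilities gives $\mathbb E\,\mathrm{Reg}_T\ge c_\gamma T$.*

This covers the parameters prescribed by DD's Thm. 1 and Rem. 7.

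**Theorem 3 (Regret Lower Bound).** *There is an absolute $c>0$ with the following property. Let $d\ge1$, $\mathcal D=[-d^{-1/2},d^{-1/2}]^d$ and $T\ge T_0(d)$. For every algorithm, some sequence $\theta_1,\dots,\theta_T\in\mathcal B_d$ gives*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,d\sqrt T\log T.$$

Thus $(*)$ fails for every algorithm, even if its constant may depend on $\mathcal D$ and $\psi$.

## 4 Minimax Rate for the `Logit-DB` Problem

If computation is ignored, the gap between Thms. 1 and 3 can be closed. The proof is in App. C.

**Theorem 4 (Matching Upper Bound).** *For every $\mathcal D$ and $T$, there is a randomized learner with $\mathbb E\,\mathrm{Reg}_T=O(d\sqrt T\log T)$ on every sequence of utilities.*

**Remark 1 (Comparison with $(*)$).** Along a chord of $\mathcal D$, parametrized by length, $f''\ge\max\{H^2,(f')^2/\nu\}$. Substituting $y=f'$ gives
$$\mathrm{diam}(\mathcal D)\le\int_{\mathbb R}\frac{dy}{\max\{H^2,y^2/\nu\}}=\frac{4\sqrt\nu}H.$$
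So on sets of diameter at least a constant, Thm. 4 gives the bound $(*)$, including its dependence on $d,\nu,H$, with $\log T$ in place of $\sqrt{\log T}$. By Thm. 3, this replacement is necessary.

## 5 Conclusion

DD's main theorem is false as stated. A random comparison radius restores its $\tilde O(d\sqrt{\nu T})$ guarantee, with a short proof. For $T$ large in terms of $d$, the minimax regret over decision sets in the unit ball is $\Theta(d\sqrt T\log T)$.

**Future Work.** We do not know an efficient algorithm attaining Thm. 4 on general decision sets. We have not addressed DD's batched and ranking models.

# Supplementary

## A Appendix for Sec. 3: The Upper Bound

### A.1 Algorithm Pseudocode

**Algorithm 1 (*Double-Scrible* with a random radius).** For $t=1,\dots,T$:

1. Let $w_t$ maximize $\Phi_t(w)=\eta\sum_{\tau<t}g_\tau^\top w-\psi(w)$ over $\mathrm{int}(\mathcal D)$.
2. Write $\nabla^2\psi(w_t)=\sum_i\lambda_iv_iv_i^\top$ with orthonormal $v_i$.
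3. Independently draw $i\sim\mathrm{Unif}([d])$ and $S\sim\mu_n$.
4. Play $w_t\pm Sv_i/\sqrt{\lambda_i}$, observe $r_t$, and set $g_t=dn\,r_t\sqrt{\lambda_i}\,v_i$.

### A.2 Key Lemmas for Thm. 1

The classical expansion $\tanh z=\sum_{j=1,3,\dots}8z/(4z^2+\pi^2j^2)$ gives $\tanh z=\sum_{k\text{ odd}}c_kz^k$ for $|z|<\pi/2$, with $|c_k|=2(2/\pi)^{k+1}\sum_{j=1,3,\dots}j^{-k-1}$. The last sum lies in $[1,\pi^2/8]$, so
$$c_1=1,\qquad 2^{-k}\le|c_k|\le(2/3)^{k-1}\quad(k\text{ odd}).\tag{2}$$
For odd $n$, let $P_n$ be the odd polynomial of degree $n$ with $P_n(\sin\phi)=\sin n\phi$. It is the Chebyshev polynomial up to sign.

**Lemma 5 (Random Radius).** *$\mu_n$ is a probability distribution. If $|a|\le\rho\le1$, $n=N(\rho)$ and $S\sim\mu_n$, then*
$$\big|n\,\mathbb E\tanh(Sa)-a\big|\le|a|/T.$$

*Proof.* The numbers $s_j^2$ increase with $j$. The product defining $\mu_n(s_j)$ therefore has exactly $j-1$ negative factors, and $\mu_n(s_j)>0$.

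An odd polynomial of degree at most $n$ has the form $p(s)=s\,q(s^2)$ with $\deg q<m$. Lagrange interpolation of $q$ at the points $s_j^2$ gives
$$n\sum_j\mu_n(s_j)\,p(s_j)=q(0)=p'(0).$$
Take $p=P_n$. Since $P_n(s_j)=1$ and $P_n'(0)=n$, the weights sum to one. Taking monomials gives $n\mathbb ES=1$ and $\mathbb ES^3=\mathbb ES^5=\dots=\mathbb ES^n=0$. By (2), the error in the lemma is at most
$$n|a|\sum_{k=n+2,n+4,\dots}(2\rho/3)^{k-1}\le2n(2\rho/3)^n|a|\le|a|/T.\qquad\square$$

The next facts are standard (Nesterov & Nemirovskii, 1994). We include their proofs.

**Lemma 6 (Barrier Facts).** *Let $w\in\mathrm{int}(\mathcal D)$.*

*(a) If $\|h\|_w\le1$, then $w\pm h\in\mathcal D$. Consequently $\nabla^2\psi(w)\succeq I$.*

*(b) If $x\in\mathrm{int}(\mathcal D)$ and $s=\|x-w\|_w$, then $\psi(x)\ge\psi(w)+\nabla\psi(w)^\top(x-w)+s-\log(1+s)$.*

*(c) If $x\in\mathcal D$, then $\psi\big(w+(1-1/T)(x-w)\big)\le\psi(w)+\nu\log T$.*

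*Proof.* Let $f(s)=\psi(w+sh)$ with $\|h\|_w=1$. The function $(f'')^{-1/2}$ is $1$-Lipschitz and equals $1$ at $0$. So for $s\ge0$ in the domain we have $f''(s)\ge(1+s)^{-2}$, and integrating twice gives (b).

Likewise $f''(s)\le(1-s)^{-2}$ for $0\le s<1$, so $f$ cannot blow up before $s=1$. Thus $w+h\in\mathcal D$, and by symmetry $w-h\in\mathcal D$. Since $\mathcal D\subseteq\mathcal B_d$, this forces $\|h\|\le1$, which proves (a).

For (c), let $f(s)=\psi(w+s(x-w))$. The inequality $(f')^2\le\nu f''$ says that $e^{-f/\nu}$ is concave on $[0,1)$. It is also positive, so $e^{-f(s)/\nu}\ge(1-s)e^{-f(0)/\nu}$. Take $s=1-1/T$. $\square$

### A.3 Regret Analysis: Proof of Thm. 1

The queries lie in $\mathcal D$ by Lem. 6(a). Put $\alpha=\eta dn=\sqrt{\nu\log T/T}$. If $\alpha>1/2$, the claimed bound exceeds the trivial bound $2T$. So assume $\alpha\le1/2$.

**Bias.** Condition on the past and put $a_i=\theta_t^\top v_i/\sqrt{\lambda_i}$, so that $|a_i|\le1/H$. The $v_i$-coordinate of the mean of $g_t$ is $\sqrt{\lambda_i}\,n\,\mathbb E\tanh(Sa_i)$. By Lem. 5, it differs from $\theta_t^\top v_i$ by at most $|\theta_t^\top v_i|/T$. Hence
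$$\big\|\mathbb E[g_t\mid\text{past}]-\theta_t\big\|\le1/T.\tag{3}$$

**Telescoping.** We have $\eta\|g_t\|^*_{w_t}=\alpha$ and $\nabla\Phi_t(w_t)=0$. For any interior $x$, with $s=\|x-w_t\|_{w_t}$, Lem. 6(b) gives
$$\Phi_{t+1}(x)-\Phi_t(w_t)-\eta g_t^\top w_t\le\alpha s-s+\log(1+s)\le-\alpha-\log(1-\alpha)\le\alpha^2.$$
The middle step maximizes over $s$. Let $\bar x=w_1+(1-1/T)(x^*-w_1)$. Sum this inequality over $t$, using $x=w_{t+1}$ for $t<T$ and $x=\bar x$ for $t=T$. With Lem. 6(c),
$$\sum_{t=1}^Tg_t^\top(\bar x-w_t)\le\frac{\psi(\bar x)-\psi(w_1)+T\alpha^2}\eta\le\frac{2\nu\log T}{\eta}=2dn\sqrt{\nu T\log T}.$$
Take expectations. By (3), replacing $g_t$ with $\theta_t$ costs at most $2$ in total. Since $\|x^*-\bar x\|\le2/T$, replacing $\bar x$ with $x^*$ costs at most $2$ more. $\square$

## B Appendix for Sec. 3: The Lower Bounds

Both proofs draw the $\theta_t$ independently from a fixed distribution. A lower bound on the resulting average regret also holds for some deterministic sequence.

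### B.1 Proof of Thm. 2

Put $z(w)=\gamma/(2\sqrt{\psi''(w)})$ and $Y_t=\eta\sum_{\tau<t}g_\tau$. DD's algorithm lets $w_t$ maximize $Y_tw-\psi(w)$ over $|w|\le1-\delta$. It plays $w_t\pm z(w_t)$ and sets $g_t=r_t/(4z(w_t))$.

Since $\psi'(1/2)>1$, we have $w_t\le1/2$ whenever $Y_t\le1$. Also $w_t\ge0$ whenever $Y_t\ge0$. The inequalities $\sqrt{\psi''(w)}\le2/(1-w^2)\le2+|\psi'(w)|$ and $|\psi'(w_t)|\le|Y_t|$ give
$$|g_t|\le(2+|Y_t|)/(2\gamma).\tag{4}$$

Let $\theta_t=1$ with probability $p$, and $\theta_t=-1/2$ otherwise. At radius $z$ the feedback has mean $p\tanh z-(1-p)\tanh(z/2)$. For $p=1/3$ this is negative at every $z>0$, by strict concavity. By compactness we can fix $p>1/3$, depending only on $\gamma$, such that it is still negative on $z([0,1/2])$. The mean utility $\bar\theta=(3p-1)/2$ is then positive.

While $Y_t\in[0,1]$, the increment $g_t$ is bounded and its conditional mean is at most a negative constant. So there is $\alpha>0$, depending only on $\gamma$, such that $\mathbb E[e^{\alpha g_t}\mid\text{past}]\le1$ at those times.

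For small $\eta$, (4) shows that $Y_t\le0$ implies $Y_{t+1}\le\eta/\gamma<1$. Start from any time at which $0<Y_t\le\eta/\gamma$. The process $e^{\alpha Y/\eta}$, stopped when $Y$ leaves $(0,1]$, is a nonnegative supermartingale. It therefore exits upward with probability at most $e^{\alpha/\gamma-\alpha/\eta}$. A union bound over starting times gives
$$\Pr\big(\max_{t\le T}Y_t>1\big)\le Te^{\alpha/\gamma-\alpha/\eta}=o(1).$$
Finally, $\theta_t$ is independent of $w_t$. Comparison with the arm $1$ yields
$$\mathbb E\,\mathrm{Reg}_T\ge\bar\theta\sum_t\mathbb E(1-w_t)\ge(1/2-o(1))\,\bar\theta\,T.\qquad\square$$

### B.2 Proof of Thm. 3

We construct utilities whose mean exceeds their effect on any comparison by a factor of order $\log T$.

**Moment matching.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and set
$$h(z)=\mathbb E[\omega_1\tanh(z\omega_1)]=\sum_{k\text{ odd}}h_kz^k,\qquad h_k=c_k\,\mathbb E\omega_1^{k+1}.$$
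Put $\kappa=\frac12\Pr(|\omega_1|\ge1/2)>0$. By (2), $\kappa4^{-k}\le|h_k|\le1$.

Let $\rho=1/200$ and $\beta=d/(8\sqrt T)$, and let $n$ be the largest odd integer with $\beta\le\rho^n$. For $T\ge T_0(d)$ we have $n\ge(\log T)/11$ and $132^n/\kappa\le200^n$.

Write $P_n(z)=\sum_kp_kz^k$. The Chebyshev recurrence gives $|p_k|\le3^n$. Define a linear functional $\Lambda$ on polynomials of degree at most $n$ by $\Lambda(\xi^k)=p_k/h_k$ for odd $k$, and $\Lambda(\xi^k)=0$ for even $k$. Then $|\Lambda(\xi^k)|\le12^n/\kappa$.

Let $\ell_j(\xi)=\prod_{i\ne j}\frac{n\xi-i}{j-i}$, with $0\le i,j\le n$, be the Lagrange basis at the nodes $j/n$. The absolute values of all coefficients of all the $\ell_j$ sum to at most
$$\sum_{j=0}^n\frac{(2n)^n}{j!\,(n-j)!}=\frac{(4n)^n}{n!}\le11^n.$$
Thus the numbers $b_j=\Lambda(\ell_j)$ satisfy
$$B:=\sum_j|b_j|\le132^n/\kappa\le\rho^{-n},\qquad\sum_jb_j(j/n)^k=\Lambda(\xi^k)\quad(k\le n).$$
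The Taylor series of $\varphi(z)=\sum_jb_jh(jz/n)$ therefore agrees with $P_n$ through degree $n$. It follows that
$$\varphi'(0)=n,\qquad|\varphi(z)|\le1+B\sum_{k>n}\rho^k\le2\quad(|z|\le\rho).\tag{5}$$

**The adversary.** Fix a vertex $v$ of $\mathcal D$, which is a unit vector. In each round, draw $j$ with probability $|b_j|/B$. Then draw $\omega$ with density $1+\beta B\,\mathrm{sign}(b_j)\,v^\top\omega$ relative to the uniform law. This is a density because $\beta B\le1$. Set $\theta_t=\rho j\omega/n$.

By oddness and rotational invariance, the mean feedback at displacement $u\ne0$ is
$$F_v(u)=\mathbb E\tanh(\theta_t^\top u)=\beta\,\frac{v^\top u}{\|u\|}\,\varphi(\rho\|u\|),$$
and $F_v(0)=0$. Differentiating at $0$ gives $\mathbb E\theta_t=\beta\rho n\,v$.

Let $v^i$ be $v$ with coordinate $i$ negated. For $\|u\|\le1$, (5) gives
$$|F_v(u)|\le2\beta\le\tfrac12,\qquad\sum_{i=1}^d\big(F_v(u)-F_{v^i}(u)\big)^2\le16\beta^2/d.$$

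**Testing.** Let $\mathbb P_v$ be the law of the learner's queries and observations. For two signs with means $a$ and $b$, where $|b|\le1/2$, we have $\mathrm{KL}\le\chi^2=(a-b)^2/(1-b^2)\le2(a-b)^2$. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le32\beta^2T/d=d/2.$$
By Pinsker's and Jensen's inequalities, $\frac1d\sum_i\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\le1/2$.

Now average over the vertices $v$, pairing $v$ with $v^i$ in coordinate $i$. Since $|w_{t,i}|\le d^{-1/2}$,
$$\operatorname{avg}_v\mathbb E_v[v^\top w_t]=\operatorname{avg}_v\sum_i\frac{v_i}2\big(\mathbb E_vw_{t,i}-\mathbb E_{v^i}w_{t,i}\big)\le\operatorname{avg}_v\frac1d\sum_i\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\le\frac12.$$
Given $v$, the vector $\theta_t$ is independent of $w_t$. The average regret against the arm $v$ is therefore at least
$$\frac{T\beta\rho n}2=\frac{dn\sqrt T}{3200}\ge\frac{d\sqrt T\log T}{35200}.\qquad\square$$

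## C Appendix for Sec. 4: Proof of Thm. 4

**Reduction to a prior.** We use the following minimax theorem: a zero-sum game with continuous payoff on a product of compact metric spaces has a value and optimal mixed strategies (Glicksberg, 1952).

A deterministic learner assigns a pair in $\mathcal D^2$ to each of the $2^T-1$ feedback strings of length less than $T$. Such learners form a compact space, as do the utility sequences, and the expected regret is jointly continuous. By uniform continuity, any prior on sequences can be approximated by finitely supported ones. So it suffices to bound the expected regret for each known, finitely supported prior. Fix one. The best arm $x^*$ is now a random variable with finitely many values.

**Scales.** Let $\rho_j=2^{1-2^j}$, and let $J$ be the least index with $\rho_J\le1/T$. Then $2^J=O(\log T)$.

For each $j\in[J]$, the volumetric covering bound gives a partition of $\mathcal D$ into at most $(3/\rho_j)^d$ sets of diameter at most $2\rho_j$. Let $Z_j$ list the cells containing $x^*$ at levels $1,\dots,j$, and let $Z_0$ be constant. The entropy of $Z_j$ is at most
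$$d\sum_{i=1}^j\log(3/\rho_i)\le d\,2^{j+1}.$$
Put $n_j=N(\rho_{j-1})$. By (1), $n_j=O(2^{-j}\log T)$. Let $(q_j)_{j\in[J]}$ be the probability vector proportional to $2^{-j/2}$.

**The learner.** Write $\mathbb E_t$ for expectation given all the learner's draws and observations before round $t$. Suppressing $t$, define
$$m_j=\mathbb E_t[x^*\mid Z_j],\qquad\Delta_j=\frac{m_j-m_{j-1}}2,\qquad e_j=\mathbb E_t[\theta_t\mid Z_j]-\mathbb E_t\theta_t.$$
Both $m_j$ and $m_{j-1}$ lie in the convex hull of the same cell at level $j-1$, where the cell at level $0$ is $\mathcal D$. Hence $\|\Delta_j\|\le\rho_{j-1}$. Likewise $\|x^*-m_J\|\le2/T$. Also $\mathbb E_t\Delta_j=0$.

The learner draws a level $L\sim q$ and an independent sample $x'$ from the posterior of $x^*$. Primes denote the quantities above evaluated at $x'$ in place of $x^*$. If $L=j$, it draws $S\sim\mu_{n_j}$ and plays
$$w_t=\frac{m_j'+m_{j-1}'}2,\qquad u_t=S\Delta_j'.$$
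Both queries lie on the segment from $m'_{j-1}$ to $m'_j$, and so in $\mathcal D$.

**Regret in one round.** Given the history, $w_t$ is independent of $\theta_t$ and has mean $m_0$. Therefore
$$\mathbb E_t[\theta_t^\top(x^*-w_t)]\le\frac2T+2\sum_{j=1}^J\mathbb E_t[e_j^\top\Delta_j].\tag{6}$$
Let $\Sigma=\mathbb E_t[\Delta_j\Delta_j^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $\Delta_j$ lies in the range of $\Sigma$, so Cauchy–Schwarz gives
$$\big(\mathbb E_t[e_j^\top\Delta_j]\big)^2\le\mathbb E_t[\Delta_j^\top\Sigma^+\Delta_j]\;\mathbb E_t[e_j^\top\Sigma e_j]\le d\;\mathbb E_t\big[(e_j^\top\Delta_j')^2\big].$$
Set $D_j=\mathbb E_t[r_t\mid Z_j,x',L=j]-\mathbb E_t[r_t\mid x',L=j]$. Apply Lem. 5 with $a=\theta_t^\top\Delta_j'$ inside each conditional expectation. This gives $|e_j^\top\Delta_j'|\le n_j|D_j|+2/T$.

Let $I_t$ denote mutual information under the posterior at round $t$, and put $I_{t,j}=I_t\big(Z_j;(L,x',S,r_t)\big)$. Pinsker's inequality gives
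$$\mathbb E_tD_j^2\le2I_t(Z_j;r_t\mid x',L=j)\le2I_{t,j}/q_j.$$
Combining these three bounds,
$$\mathbb E_t[e_j^\top\Delta_j]\le n_j\sqrt{2dI_{t,j}/q_j}+2\sqrt d/T.\tag{7}$$

**Summation.** By the chain rule, $\sum_t\mathbb EI_{t,j}$ is at most the entropy of $Z_j$, and so at most $d\,2^{j+1}$. Substitute (7) into (6), sum over $t$, and apply Cauchy–Schwarz:
$$\mathbb E\,\mathrm{Reg}_T\le2+4J\sqrt d+4d\sqrt T\sum_{j=1}^Jn_j\sqrt{2^j/q_j}.$$
The $j$th summand is $O(2^{-j/4}\log T)$, and $J=O(\log T)$. The total is $O(d\sqrt T\log T)$. $\square$
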